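# Recovering Bandits That Reset on Purchase

Claude

*Autonomous unpublished manuscript*

## Abstract

Recovering bandits were introduced to model a customer who, having bought a product, should not be shown it again for a while. In the existing model, however, an arm's clock restarts whenever the arm is played. We study the problem in which it restarts only when the play leads to a purchase. The recovery functions then govern random transitions, and an optimal policy must react to the purchases it sees. For arbitrary nondecreasing recovery functions and arbitrary prices, we give a polynomial-time approximation scheme that competes with the best adaptive policy over the entire horizon. It reduces any instance to one with $O_\varepsilon(\log z_{\max})$ arms, each having $O_\varepsilon(1)$ states. We also give an efficient UCB algorithm for unknown functions. Under standard complexity assumptions there is no fully polynomial scheme, and without monotonicity there is no constant-factor approximation.

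## 1. Introduction

In a multi-armed bandit problem, a learner repeatedly picks an arm and collects a random reward. When arms are products, the reward depends on the customer's history. Pike-Burke and Grünewälder (2019) proposed recovering bandits to capture this. Their example is a television: a customer who has just bought one does not want another, but may do so later. They regard optimizing over the whole horizon as intractable, and instead compete with an oracle that searches the $K^d$ possible sequences for the next $d$ plays.

Their example raises a question that their model leaves aside. Demand for televisions falls because one was *bought*, whereas the model resets an arm every time it is *shown*. If resets follow purchases, an ignored recommendation leaves the arm as it was, and the learner no longer controls the clocks. Even with known recovery functions, this is a stochastic restless bandit with exponentially many states. Can an efficient algorithm still earn nearly the optimal total reward?

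We show that it can when demand does not fall between purchases.

- For every fixed $\varepsilon>0$, we compute in polynomial time a policy that earns a $1-\varepsilon$ fraction of the full-horizon optimum (Theorem 1 and Corollary 2). No smoothness, concavity or lower bound on purchase probabilities is needed.
- With unknown recovery functions, an efficient algorithm meets the same benchmark up to a regret governed by the information gain (Theorem 3).
- The running time cannot be made polynomial in $1/\varepsilon$, and monotonicity cannot be weakened to unimodality (Theorem 4).

We know of no earlier approximation guarantee for this problem. For its deterministic special case, blocking bandits, the best published ratio we know of is $1-1/e$.

## 2. Related Work

When every play resets the arm, Kleinberg and Immorlica (2018) give an approximation scheme for concave increasing rewards. For general nondecreasing rewards, Simchi-Levi et al. (2021) obtain the ratio $1/4$, and Papadigenopoulos et al. (2022) obtain $1-1/e$. Basu et al. (2019) obtain $1-1/e$ for blocking bandits, which are the instances of our problem with $\{0,1\}$-valued recovery functions. Kleinberg and Mishra (2026) give an approximation scheme for the related pinwheel problem. Transitions are deterministic in all of these works. Yi et al. (2017) model the time since a purchase, but study estimation from logged data.

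General restless bandits (Whittle, 1988) are PSPACE-hard (Papadimitriou and Tsitsiklis, 1999). Guha et al. (2010) give constant-factor approximations for several stochastic families by comparing with Whittle's relaxation. That comparison cannot give a ratio close to one here. For instance, arms that recover after 2 and 3 rounds need only $5/6$ of the rounds between them, yet cannot both be sold at full rate.

We borrow two general ideas. Keeping a bounded amount of information at each geometric time scale is familiar from scheduling (Afrati et al., 1999). Exchanging collections of small random items that have the same aggregate behavior is used in stochastic optimization (Li and Yuan, 2013; Fu et al., 2018). Here the items return indefinitely, and all time scales compete for the same rounds. Our UCB analysis uses the confidence bounds of Abbasi-Yadkori (2012) and the determinant argument of Abbasi-Yadkori et al. (2011).

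## 3. Problem Definition

There are $K$ arms and $T$ rounds. Write $N=z_{\max}$. Arm $j$ has a known price $r_j>0$, a recovery function $f_j:\{1,\dots,N\}\to[0,1]$, and an age $Z_{j,t}$. In round $t$ the learner shows an arm $J_t$, observes $Y_t\sim\mathrm{Bernoulli}(f_{J_t}(Z_{J_t,t}))$, and earns $r_{J_t}Y_t$. Then
$$
Z_{j,t+1}=\begin{cases}1&\text{if }J_t=j\text{ and }Y_t=1,\\ \min\{Z_{j,t}+1,N\}&\text{otherwise.}\end{cases}
$$
We call this the *purchase model*. Except in Theorem 4(ii), each $f_j$ is nondecreasing. Like Pike-Burke and Grünewälder, we assume $T\ge KN$. For planning, the functions are given as tables of rationals.

We solve a more general *offer game*, which also covers discounts and categories containing several products. Arm $j$ has a finite list of offers $(z,p,r)$, with $1\le z\le N$ and $r\in[r_j,\kappa r_j]$. In each round the player either idles or makes one offer whose $z$ is at most the age of its arm. With probability $p$ the offer is accepted, pays $r$, and resets the age. The player may lower $p$, which amounts to randomizing with idling. The *value* of an offer is $pr$.

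The purchase model corresponds to the offers $(z,f_j(z),r_j)$, with $\kappa=1$. Lemma 6 shows that the two have the same optimum, although the purchase model does not allow idling.

## 4. Defining the Regret

Let $\mathrm{OPT}_T$ be the largest expected reward of an adaptive policy that knows the recovery functions, from the given initial ages.

**Full-horizon regret.** For $\varepsilon>0$, define
$$
R_T^{\varepsilon}=(1-\varepsilon)\,\mathrm{OPT}_T-\mathbb E\sum_{t=1}^T r_{J_t}Y_t .
$$

**Comparison with lookahead.** No fixed lookahead depth reaches this benchmark. Let $n$ be an even multiple of $d$. Take $n$ arms with price 1 and $f(z)=\mathbb I\{z\ge2n\}$, and one arm with price $0.9$ and $f(z)=\mathbb I\{z\ge2\}$. All start fully recovered. Alternating between the two kinds earns $0.95$ per round. The $d$-step oracle sells the first $n$ arms consecutively, has only the last arm for the next $n$ rounds, and then repeats. Its long-run reward is at most $0.725$ per round.

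## 5. Planning and Learning

### 5.1 The Approximation Scheme

Round $\kappa$ up to an integer. Let $\delta\in(\varepsilon/80,\varepsilon/40]$ be a power of two, and set
$$
B=8\kappa/\delta^5,\qquad M=32B^5,\qquad P=B\,2^{\lceil\log_2N\rceil}.
$$
We approximate the game by a *clocked bandit*. A clocked arm has a mass $r$, a tick length $\tau$, and a profile
$$\varnothing=H(0)\subseteq H(1)\subseteq\dots\subseteq H(B-1).$$
Each $H(a)$ is a set of pairs $(h,c)$ with $0\le h\le r$ and $1\le c\le\kappa$. The *type* of the arm is $(\tau,H)$.

The arm groups rounds into ticks of $\tau$ rounds, and ticks into windows of $B$ ticks. Its *level* is 0 when a window starts, and rises by one at each tick boundary inside the window. At level $a$, any pair $(h,c)\in H(a)$ may be played. With probability $h/r$ this makes a sale, which pays $cr$ and returns the level to 0. In each round the player either plays one pair or *passes* and receives a fixed amount $\lambda$.

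For the offer game, let $z_j(\lambda)$ be the least $z$ among offers of arm $j$ with value at least $\lambda$, or $\infty$ if there are none. Let $m$ be the number of offers, and let $g_0=\max r/(z-1+1/p)$ over offers with $p>0$. If no such offer exists, the problem is trivial.

---

**Algorithm 1: Planning by reduction**

For each $G=g_0,2g_0,4g_0,\dots$ up to $4mg_0$, divide the original prices by $G$ and do the following.

1. **Find an outside option.** Let $\lambda_1$ be the largest value of an offer on an arm with $r_j\ge N/\delta$. Let $\lambda_2$ be the largest offer value with
$$\sum_j\min\{1,r_j/z_j(\lambda_2)\}\ge2/\delta^2 .$$
Each is 0 if it does not exist. Put $\lambda=\max\{\lambda_1,\lambda_2\}$, and discard $G$ if $\lambda>2$.

2. **Choose a reserve $R$.** If $\lambda=0$, take $R=\varnothing$. If $\lambda=\lambda_1>0$, take one arm that defines $\lambda_1$. Otherwise, greedily form $1/\delta$ disjoint sets, each contributing between $1/\delta$ and $1/\delta+1$ to the sum above, and try each as $R$.

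3. **Set the clocks.** Keep the offers with value greater than $\lambda$ on arms outside $R$. An arm is *active* if it has a kept offer. For an active arm, let $z_j^+$ be the least $z$ among its kept offers, and put $L_j=\max\{z_j^+,\lceil\delta r_j\rceil\}$. Let $\tau_j$ be the largest power of two not exceeding $\max\{1,\delta L_j/2\}$.

4. **Round.** Give each kept offer $(z,p,r)$ a pair $(h,c)$. Here $h$ is $\min\{pr_j,1/\delta\}$ rounded down to a multiple of $\delta/\kappa$, and $c$ is $r/r_j$ rounded down to a multiple of $\delta$. Let $H_j(a)$ contain the pairs of kept offers with $z\le(a-1)\tau_j+1$. With masses $r_j$, the active arms form a clocked bandit $\mathcal C$.

5. **Merge.** For each type, let $s$ be its total mass and $\rho=s/M$. Call an arm *light* if its mass is at most $\rho$. If the light arms have total mass $s'$, replace them by $\lfloor s'/\rho\rfloor$ arms of the same type and mass $\rho$. Call the result $\widehat{\mathcal C}$.

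6. **Solve.** Solve $\widehat{\mathcal C}$ for $P$ rounds by backward induction. Write its optimal value as $P\hat g$.

Select the candidate with the largest *certificate* $G(\hat g-7\delta)$. In each block of $P$ rounds, run its optimal policy as follows.

- Simulate the merged arms with private coins. When the policy plays one, play the same pair on a light arm of the same type and level. Idle if there is none.
- To play $(h,c)$ on an original arm $j$, light or not, make an offer that placed this pair in the current $H_j(a)$. Lower its probability to $h/r_j$.
- When the policy passes, make an available reserve offer of value at least $\lambda$, lowered to value $\lambda$. Idle if there is none.

---

Plays of value $\lambda$ are so plentiful that a small reserve can supply them on demand. Better plays are scarce, so each remaining arm can be tracked at one time scale. There are $O(\log N)$ scales, and merging leaves a bounded number of arms at each. The reduced bandit therefore has polynomially many joint states, and its interactions across scales can be optimized exactly.

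**Theorem 1** *For every offer game, all initial ages and every $T\ge KN$, one can compute a randomized policy and a number $V$ with*
$$
(1-\varepsilon)\,\mathrm{OPT}_T\le V\le\mathbb E[\text{reward of the policy}].
$$
*The precomputation and each round take time polynomial in the input size and in $(2N)^{C}$, where $C=\exp(\mathrm{poly}(\kappa/\varepsilon))$.*

**Corollary 2** *For fixed $\varepsilon$, the following are attainable in polynomial time.*

*(i) Expected reward $(1-\varepsilon)\mathrm{OPT}_T$ in the purchase model, and hence in blocking bandits.*

*(ii) Expected reward $\mathrm{OPT}_T-\varepsilon T$ when idling is allowed and each price is a nondecreasing function $r_j(z)\in[0,1]$ of the age.*

**Proof** Both results are proved in Appendix B.

With $f_j\equiv1$, part (ii) covers nondecreasing rewards in the original model, where every play resets the arm.

### 5.2 A UCB Algorithm

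Now suppose the $f_j$ are unknown and $r_j\le1$. Assume each $f_j$ has norm at most $C_0$ in the reproducing kernel Hilbert space of a known kernel with $k(z,z)\le1$. Let $\mu_j$ and $\sigma_j$ be the Gaussian process posterior mean and standard deviation, computed with noise variance 1. Let $\gamma_T$ be the corresponding maximal information gain, and put
$$\beta=C_0+\sqrt{(\gamma_T+\log(KT))/2}.$$
Any known upper bound may replace $\gamma_T$ throughout.

At the start of each block of $P$ rounds, set
$$
U_j(z)=\min_{z'\ge z}\{\mu_j(z')+\beta\sigma_j(z')\},
$$
clipped to $[0,1]$. Apply Algorithm 1 to the offers $(z,U_j(z),r_j)$, and run its policy for that block using Lemma 6.

**Theorem 3** *For fixed $\varepsilon$, this algorithm runs in polynomial time and satisfies*
$$
R_T^\varepsilon=O\!\left(\varepsilon^{-5}\beta\sqrt{KT\gamma_T}+\varepsilon^{-10}KN(1+\gamma_T)\right).
$$

**Proof** See Appendix C.

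Although the transitions are unknown, the leading term contains no diameter or mixing-time factor.

### 5.3 Choice of Kernel

For a fixed squared exponential kernel on the rescaled ages $z/N$, we have $\gamma_T=O(\log^2T)$ (Srinivas et al., 2010). For fixed $\varepsilon$ and $C_0$, the leading term is then $\sqrt{KT}$ up to logarithms. The identity kernel covers every nondecreasing recovery function, with $C_0=\sqrt N$ and $\gamma_T\le\frac N2\log(1+T)$.

## 6. Hardness Results

**Theorem 4** *Consider the purchase model with $T$ polynomial in $K$ and $N$.*

*(i) Unless $\mathrm P=\mathrm{NP}$, no algorithm approximates $\mathrm{OPT}_T$ within $1-\varepsilon$ in time polynomial in the input size and $1/\varepsilon$.*

*(ii) Suppose the $f_j$ may be unimodal. Unless $\mathrm{NP}\subseteq\mathrm{DTIME}(2^{O(\log^2n)})$, no polynomial-time algorithm approximates $\mathrm{OPT}_T$ within any constant factor.*

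**Proof** See Appendix D.

The proof of (ii) exploits the purchase mechanism: an arm that has passed its peak cannot be restarted merely by showing it.

## 7. Conclusion

When purchases reset demand and demand then recovers monotonically, the full-horizon optimum can be approached arbitrarily closely in polynomial time, with known or unknown recovery functions. The exponent is very large, so the scheme settles approximability without giving a practical method. It remains open whether the exponent can be made independent of $\varepsilon$ and $\kappa$.

## Appendix A. Preliminaries

Let $F_T$ be the optimal reward in the offer game when all initial ages equal $N$.

**Lemma 5** *The limit $g^*=\lim F_T/T$ exists. Moreover, $\mathrm{OPT}_T\le F_T\le(T+N)g^*$ and $g_0\le g^*\le2mg_0$.*

**Proof** Any policy can be copied from larger ages. Hence $\mathrm{OPT}_T\le F_T$ and $F$ is subadditive, so the limit exists. Alternating an optimal run with $N$ idle rounds gives $F_{k(T+N)}\ge kF_T$, and thus $F_T\le(T+N)g^*$.

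Making a single offer whenever it is available earns $r/(z-1+1/p)$ per round in the long run. Under any policy, that offer earns at most $\min\{pr,r/z\}\le2r/(z+1/p)\le2g_0$ per round in the long run. ∎

To cover learning, we allow an offer made with intended probability $q$ to be accepted with a smaller conditional probability $q'$. Its *deficit* is $r_j(q-q')$. With known functions, all deficits are zero.

**Lemma 6** *Let $f_j\le U_j\le1$, with $U_j$ nondecreasing. Any policy for the offers $(z,U_j(z),r_j)$ can be simulated in the purchase model, using only $U$ and never idling. The real reward is at least the simulated reward on every sample path. The simulated deficit in round $t$ is at most $r_{J_t}(U_{J_t}-f_{J_t})(Z_{J_t,t})$.*

**Proof** Keep simulated ages $A_j$, initially equal to $Z_j$. If the policy idles, show any arm. If it makes an offer on arm $j$ with probability $q\le U_j(A_j)$, show $j$ and proceed as follows.

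- If $Z_j\ge A_j$, report a real purchase to the policy with probability $q/U_j(Z_j)$, taking $0/0=0$. Otherwise report no purchase. Since $q\le U_j(Z_j)$, the deficit is at most $r_j(U_j-f_j)(Z_j)$.
- If $Z_j<A_j$, report a purchase with probability $q$, using a private coin. There is no deficit.

We claim that the number of real purchases of $j$, minus the number reported, is always at least $\mathbb I\{Z_j<A_j\}$. A round with neither kind of purchase cannot raise the indicator. An unreported real purchase raises the difference by one. A reported purchase sets the indicator to zero, and lowers the difference only if the indicator was one. This proves the claim and the reward comparison. ∎

From now on, prices are scaled by $G$ unless stated otherwise. By construction, a nonempty reserve satisfies $\sum_{j\in R}r_j/z_j(\lambda)\ge1/\delta$.

**Lemma 7** *Suppose $R\ne\varnothing$. In any run, let $W$ count the rounds in which no reserve offer of value at least $\lambda$ is available. Then $W\le N+\delta X_R$, where $X_R$ is the reward earned on $R$. Also, if $g^*\le1$, then $\lambda\le2$.*

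**Proof** Let $n_j$ count the purchases of $j$. Take $j\in R$ with $z_j(\lambda)$ finite. After round $N$, every round counted by $W$ falls within $z_j(\lambda)$ rounds after a purchase of $j$. Thus $(W-N)_+\le z_j(\lambda)n_j$. Multiplying by $r_j/z_j(\lambda)$ and summing proves the first claim.

Now make a reserve offer of value $\lambda$ whenever possible. Then $\mathbb EX_R=\lambda(T-\mathbb EW)$ and $\mathbb EX_R\le F_T$. Letting $T\to\infty$ gives $\lambda(1-\delta g^*)\le g^*$, which proves the second claim. ∎

**Lemma 8** *For every candidate, each active arm has $L_j\le N$, and*
$$
\kappa\sum_{j\text{ active}}\frac{r_j}{B\tau_j}\le\delta. \tag{1}
$$
*The bandit $\widehat{\mathcal C}$ has at most $MB^{2\kappa^2/\delta^3}\log_2(2N)$ arms.*

**Proof** An active arm has an offer of value greater than $\lambda_1$. Hence $r_j<N/\delta$ and $L_j\le N$.

Suppose there is an active arm, and let $\lambda'$ be the smallest offer value above $\lambda$. Then $z_j^+=z_j(\lambda')$ for all active $j$, and $\lambda'>\lambda_2$. Therefore
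$$
\sum_{j\text{ active}}\frac{r_j}{L_j}\le\frac1\delta\sum_j\min\Big\{1,\frac{r_j}{z_j(\lambda')}\Big\}\le\frac2{\delta^3}.
$$
Since $\tau_j\ge\delta L_j/4$, inequality (1) follows.

There are at most $2\kappa^2/\delta^3$ possible pairs. A profile is determined by the first level, if any, at which each pair appears. There are at most $\log_2(2N)$ tick lengths. After merging, each type has total mass at most $s$ and all its masses are at least $s/M$, so it has at most $M$ arms. ∎

Every window length divides $P$. Also, the merged arms are valid clocked arms, since any light arm $j$ of their type has $h\le r_j\le\rho$.

The next lemma justifies merging. We use it in both directions.

**Lemma 9** *Let $\mathcal A$ and $\mathcal A'$ be families of clocked arms of one type, with all masses at most $\rho=s/M$. Suppose their total masses are at most $s$ and differ by at most $\rho$. Let an arbitrary policy play $\mathcal A$, whose outcomes are simulated with private coins. Answer each play by playing the same pair on an arm of $\mathcal A'$ at the same level, if one exists. In each window, the expected reward of $\mathcal A'$ is at least that of $\mathcal A$ minus*
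$$\kappa s+2\kappa B\,\mathbb ED,$$
*where $D$ is the total deficit on $\mathcal A'$ in that window.*

**Proof** Fix a tick. Let $m_a,m_a'$ be the masses at level $a$ when it begins, and let $X_a,X_a'$ be the masses sold from that level during it. Nothing is sold from level 0, and no mass enters another level during the tick.

Let $S_a$ be $X_a'$ plus the sum of $h$ over the unanswered plays at level $a$. A play goes unanswered only when that level of $\mathcal A'$ is empty. Hence
$$
X_a'=\min\{S_a,m_a'\}. \tag{2}
$$

Let $D_a$ be the deficit at level $a$ in this tick. Each play at this level adds a conditionally centered increment to $S_a+D_a-X_a$, with conditional variance at most $2\rho h$. The expected sum of $h$ over these plays is $\mathbb EX_a$. Thus
$$\mathbb E|S_a-X_a|\le\sqrt{2\rho\,\mathbb EX_a}+\mathbb ED_a.$$
Put $e=\sum_a|S_a-X_a|$. Since $\sum_aX_a\le s$, Cauchy–Schwarz gives
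$$
\mathbb Ee\le\sqrt{2\rho Bs}+\sum_a\mathbb ED_a=\frac{s}{4B^2}+\sum_a\mathbb ED_a. \tag{3}
$$

Let $\Delta=\sum_a|m_a-m_a'|$ and $\widetilde X_a=\min\{X_a,m_a'\}$. By (2), $|X_a'-\widetilde X_a|\le|S_a-X_a|$. Checking the cases $X_a\le m_a'$ and $m_a'<X_a\le m_a$ gives
$$
\big|(m_a-X_a)-(m_a'-\widetilde X_a)\big|+|X_a-\widetilde X_a|=|m_a-m_a'|.
$$
It follows that $\sum_a(X_a-X_a')\le\Delta+e$. Sold mass moves to level 0, and then all levels shift up by one. So the same identity shows that the next tick starts with discrepancy at most $\Delta+2e$.

A window starts with $\Delta\le\rho$. Summing over its $B$ ticks and applying (3), the expected difference in sold mass is at most
$$
B\rho+2B\sum_{\text{ticks}}\mathbb Ee\le B\rho+\frac s2+2B\,\mathbb ED\le s+2B\,\mathbb ED.
$$
This expected difference equals the expected sum of the unanswered $h$'s and the deficits. The expected difference in reward is the same sum with each nonnegative term multiplied by some $c\le\kappa$. ∎

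## Appendix B. Theoretical Results for the Approximation Scheme

We first show that every certificate is valid.

**Lemma 10** *For every candidate and all initial ages, the expected reward in one block is at least*
$$P(\hat g-7\delta)-2\kappa B\,\mathbb ED,$$
*where $D$ is the total deficit in the block.*

**Proof** An original arm at level $a\ge1$ has age at least $\min\{N,(a-1)\tau_j+1\}$. So each offer made is available, and a sale pays at least $cr_j$.

First consider the run of $\widehat{\mathcal C}$, with real outcomes on unmerged arms, simulated outcomes on merged arms, and reward $\lambda$ for each pass. Its optimal value function is nondecreasing in each level, because a policy can be copied from higher levels. A deficit $d$ on an unmerged arm $j$ therefore lowers the expected reward plus continuation value by
$$
\frac d{r_j}\big(cr_j+V_{\rm sale}-V_{\rm no\ sale}\big)\le\kappa d .
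$$
Telescoping the Bellman equations, this run earns in expectation at least $P\hat g$ minus $\kappa$ times the expected deficit on unmerged arms.

Next, replace the reward of the merged arms by that of the light arms. By Lemma 9 and (1), the loss over all types and windows is at most $\delta P$ plus $2\kappa B$ times the expected deficit on light arms.

Finally, replace the passes by reserve offers. If $\lambda=0$ there is no loss. Otherwise $\mathbb EX_R\le\lambda P\le2P$, and Lemma 7 gives $\mathbb EW\le N+2\delta P\le3\delta P$. The loss is at most $6\delta P$ plus $\kappa$ times the expected deficit on $R$. ∎

We next show that some certificate is close to optimal.

**Lemma 11** *If $g^*\le1$ after scaling, then $G$ is not discarded, and some choice of $R$ gives $\hat g\ge g^*-11\delta$.*

**Proof** Lemma 7 shows that $G$ is not discarded. Let $Pg'$ be the optimal value of $\mathcal C$ over one block. Apply Lemma 9 with the light arms as $\mathcal A$ and the merged arms as $\mathcal A'$, passing on unanswered plays. With (1), this gives $\hat g\ge g'-\delta$. It remains to prove $g'\ge g^*-10\delta$.

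*A policy for $\mathcal C$.* Take an optimal policy for $F_T$ that never lowers an offer's probability. We run a *shadow* copy of it, with its own uncapped ages, alongside successive blocks of $\mathcal C$. Each shadow round uses at least one clocked round. If the shadow idles, we pass. If it makes offer $(z,p,r)$ on arm $j$ at shadow age $y\ge z$, we act as follows.

(a) Suppose the offer is not kept, or $y<L_j$, or its pair is unavailable at the current level. Pass, and draw the shadow outcome privately.

(b) Otherwise, if $pr_j\le1/\delta$, play its pair. A sale counts as a shadow purchase. If there is no sale, declare a shadow purchase with the conditional probability that makes the total probability $p$.

(c) Otherwise, draw the shadow outcome privately. If there is no purchase, pass. If there is one, suspend the shadow and play the pair until it sells or the arm's window ends.

We also insert one extra pass after every $1/\delta$ shadow rounds. The shadow has its correct law, and every clocked sale accompanies a shadow purchase of the same arm.

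Let $T'$ be the number of clocked rounds used. In (c) we have $h=1/\delta$, so a shadow purchase takes at most $\delta r_j$ plays in expectation. Hence
$$
\mathbb ET'\le T+\delta T+\delta F_T. \tag{4}
$$

*Availability.* Consider a kept offer made at $y\ge L_j$. Suppose arm $j$ has an earlier shadow purchase, and no window of $j$ has started since the latest one was processed. The extra passes ensure that at least $y+\lfloor\delta y\rfloor$ clocked rounds have elapsed since then, with no sale of $j$. By the choice of $\tau_j$, we have $2(\tau_j-1)\le\lfloor\delta y\rfloor$. The current level $a$ thus satisfies
$$
(a-1)\tau_j+1\ge y+\lfloor\delta y\rfloor-2(\tau_j-1)\ge z,
$$
so the pair is available.

*Losses.* We compare the expected clocked reward with $F_T$. Offers of value at most $\lambda$ lose nothing, because a pass earns $\lambda$. There are four other sources of loss.

1. *Reserve offers of value above $\lambda$.* There are none if $\lambda=\lambda_1$. Otherwise the $1/\delta$ candidate reserves are disjoint, so one of them loses at most $\delta F_T$. Fix a reserve for which this holds for infinitely many $T$.

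2. *Kept offers made at $y<L_j$.* Since $y\ge z\ge z_j^+$, we have $z\le y<\delta r_j$. Lemma 5 gives
$$1\ge g^*\ge\frac r{z+1/p}\ge\frac1{\delta+1/(pr)},$$
so $pr\le2$. The initial age is $N\ge L_j$, so these offers occur only within $\delta r_j$ rounds after a shadow purchase of $j$. Their total expected value is at most $2\delta F_T$.

3. *Rounding.* In (b), $ch\ge c\,pr_j-\delta\ge(1-\delta)pr-\delta$. In (c), a completed sale pays $cr_j\ge(1-\delta)r$. The total loss is at most $\delta F_T+\delta T$.

4. *Window boundaries.* By the availability argument, any remaining shadow purchase with an unavailable pair is the first shadow purchase of that arm in its window. Each window also interrupts at most one attempt in (c) on that arm. The loss is at most $2\kappa r_j$ per window of arm $j$. By (1), it totals at most $2\delta\,\mathbb ET'+2\kappa\sum_jr_j$.

Every block of $\mathcal C$ starts with all levels at zero. Given the past, its expected reward is at most $Pg'$. The expected clocked reward is therefore at most $g'(\mathbb ET'+P)$. Divide by $T$, use (4), and let $T\to\infty$ along the sequence from item 1. As $g^*\le1$,
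$$
(1+2\delta)g'\ge g^*-5\delta-2\delta(1+2\delta)\ge g^*-8\delta .
$$
This implies $g'\ge g^*-10\delta$. ∎

**Proof of Theorem 1** By Lemma 5, some $G$ scales $g^*$ into $[1/2,1]$. By Lemma 11, one of its candidates has $\hat g-7\delta\ge g^*-18\delta\ge(1-36\delta)g^*$. The selected certificate is at least this good. Returning to the original units, Lemma 10 gives, from any ages,
$$
\mathbb E[\text{reward in a block}]\ge(1-36\delta)g^*P-2\kappa B\,\mathbb ED. \tag{5}
$$

Suppose $T\ge P/\delta$, and let $V$ be $P\lfloor T/P\rfloor$ times the selected certificate. Here $D=0$, so the policy earns at least $V$. By Lemma 5,
$$
\frac V{\mathrm{OPT}_T}\ge\frac{(1-\delta)(1-36\delta)}{1+\delta}\ge1-38\delta\ge1-\varepsilon .
$$
By Lemma 8, $\widehat{\mathcal C}$ has $(2N)^{\exp(\mathrm{poly}(\kappa/\varepsilon))}$ joint states. Its horizon is $P\le2BN$, and there are $O(\delta^{-1}\log(2m))$ candidates. This gives the running time.

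If $T<P/\delta$, then $T\ge KN$ implies $K\le2B/\delta$. Exact dynamic programming over the $N^K$ age vectors then meets the same time bound. ∎

**Proof of Corollary 2** Every policy in the purchase model is a policy in its offer game. Part (i) follows from Theorem 1 and Lemma 6 with $U=f$.

For (ii), use the offers $(z,f_j(z),r_j(z))$. An offer with probability $q$ can be made at any age $Z\ge z$ by showing the arm with probability $q/f_j(Z)$ and idling otherwise. The price received is no smaller. Now delete the offers with price below $\varepsilon/2$. This costs at most $\varepsilon T/2$, since a policy can simulate them privately while its real ages only become larger. Apply Theorem 1 with accuracy $\varepsilon/2$ and $\kappa=2/\varepsilon$. ∎

## Appendix C. Theoretical Results for the UCB Algorithm

We use Theorem 3.11 of Abbasi-Yadkori (2012). Suppose $\|f\|_k\le C_0$, the sampling points are chosen adaptively, and the noise is conditionally centered and $\tfrac12$-sub-Gaussian. Then, with probability at least $1-\eta$, for all $z$ and all sample sizes up to $T$,
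$$
|\mu(z)-f(z)|\le\Big(C_0+\sqrt{(\gamma_T+\log(1/\eta))/2}\Big)\sigma(z).
$$
Centered Bernoulli noise meets this condition. Take $\eta=1/(KT)$ for each arm.

**Proof of Theorem 3** Call a block *valid* if these bounds hold for all arms when it starts. Each block is valid with probability at least $1-1/T$. In a valid block, monotonicity of $f_j$ gives
$$0\le U_j-f_j\le\min\{1,2\beta\sigma_j\}.$$
The offer game for $U$ then has gain at least the true gain $g^*$. Apply Lemma 6 and (5), with $\kappa=1$, conditionally on the start of each complete valid block. Since $g^*\le1$ and $\mathrm{OPT}_T\le Tg^*+N$,
$$
R_T^\varepsilon\le P+N+1+2B\,\mathbb E\sum_{t=1}^T\min\{1,2\beta\bar\sigma_t\}. \tag{6}
$$
Here $\bar\sigma_t$ is the standard deviation at $(J_t,Z_{J_t,t})$, computed at the start of the block. Let $\sigma_t$ be the same quantity computed just before round $t$.

Write $k(z,z')=\phi(z)^\top\phi(z')$. For each arm, put $\Lambda=I+\sum\phi\phi^\top$, summed over its observations. Then $\sigma^2(z)=\phi(z)^\top\Lambda^{-1}\phi(z)$ and $\log\det\Lambda\le2\gamma_T$. The matrix determinant lemma gives
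$$\sum_t\sigma_t^2\le\frac1{\log2}\sum_t\log(1+\sigma_t^2)\le3K\gamma_T .$$

For each arm, $\det\Lambda$ more than doubles in at most $3\gamma_T$ blocks. Plays of an arm during such blocks number at most $3K\gamma_TP$ in total. For every other play, $\bar\sigma_t^2\le2\sigma_t^2$, because $\Lambda\preceq\Lambda'$ implies $\Lambda'\preceq(\det\Lambda'/\det\Lambda)\Lambda$. By Cauchy–Schwarz, the sum in (6) is at most
$$3K\gamma_TP+2\beta\sqrt{6KT\gamma_T}.$$
Substituting $B=O(\varepsilon^{-5})$ and $P\le2BN$ completes the proof. ∎

## Appendix D. Proofs of the Hardness Results

**Proof of Theorem 4(i)** Take integers $a_1,\dots,a_K$ with $\sum_j1/a_j=1$. They form a schedulable pinwheel instance exactly when there are pairwise disjoint residue classes modulo the $a_j$ (Holte et al., 1989). Deciding this is strongly NP-complete, by a theorem of Kobayashi, Lin and Swernofsky (see Fujiwara et al., 2026).

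Use unit prices, $f_j(z)=\mathbb I\{z\ge a_j\}$, $N=\max_ja_j$, initial ages $N$, and $T=(K+1)N^3$. If disjoint classes exist, they cover every round, and $\mathrm{OPT}_T=T$.

Suppose they do not exist. Say that arm $j$ *waits* in a round if its age is at least $a_j$ and it is not sold. During $N^2$ consecutive rounds without waiting, each arm would be sold on exactly one residue class. These classes would be disjoint, since two that meet do so within any $N^2$ consecutive rounds. Hence there are at least $T/N^2$ waits in total.

An arm with $n_j$ sales and $w_j$ waits has $(n_j-1)a_j+w_j\le T$. Therefore
$$\sum_jn_j\le T+K-T/N^3=T-1 .$$
Accuracy $\varepsilon=1/(2T)$ distinguishes the two cases. ∎

**Proof of Theorem 4(ii)** For every constant $c$, there is a constant $b$ such that approximating the independence number $\alpha$ within $c$ is NP-hard on graphs of maximum degree $b$ (Alon et al., 1995). We combine a small cover of the non-edges, as in Alon (1986), with an encoding by primes, as in Bar-Noy et al. (2002).

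Take such a graph on $\{1,\dots,n\}$. Color it greedily with $b^2+1$ colors so that vertices within distance two differ in color. Any two color classes induce only disjoint edges and isolated vertices. Number these components in binary. For each ordered pair of distinct colors and each bit position, form the set containing the first-color vertices with bit 0 and the second-color vertices with bit 1. Together with the color classes, this gives $O(\log n)$ independent sets that cover every non-adjacent pair.

Assign these sets distinct primes greater than $n$ and of polynomial size. Let $a_v$ be the product of the primes of the sets containing $v$. Then $a_v>n$, and $a_u,a_v$ are coprime exactly when $u,v$ are adjacent.

Give arm $v$ price $a_v$, recovery function $\mathbb I\{z=a_v\}$, and initial age $a_v-v+1$. Set $N=1+\max_va_v=2^{O(\log^2n)}$ and $T=2nN^2$. Arm $v$ can be sold only in rounds congruent to $v$ modulo $a_v$. Once it misses such a round, it can never be sold again.

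The progressions of non-adjacent vertices are disjoint, because their periods share a prime greater than $n$. Serving a maximum independent set thus earns at least $\alpha(T-n)\ge\alpha T/2$.

The progressions of adjacent vertices meet by round $N^2$. So the arms sold after that round form an independent set. Any arm earns at most $t+N$ in the first $t$ rounds, and hence
$$
\mathrm{OPT}_T\le\alpha(T+N)+n(N^2+N)\le3\alpha T .
$$
A polynomial-time constant-factor approximation of $\mathrm{OPT}_T$ would therefore approximate $\alpha$ within a constant independent of $b$, in time $2^{O(\log^2n)}$. ∎
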